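# An elementary convergence proof for a smoothing inexact Newton method for the nonlinear complementarity problem with a $P_0$ function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Zhao introduced a one-step smoothing inexact Newton method for the nonlinear complementarity problem with a continuously differentiable $P_0$ function. We give a short, self-contained proof of their convergence theorems. The residuals always tend to zero. The iterates are bounded if the solution set is nonempty and bounded. They converge superlinearly if they have an accumulation point at which every generalized Jacobian of the reformulation is nonsingular. The global results rest on one inequality and one minimization over a ball. They need no degree theory, mountain pass theorem or theory of $P_0$ matrices.

*Mathematics Subject Classification:* 90C33.

*Key words and phrases:* Nonlinear complementarity, $P_0$ function, smoothing Newton method, global convergence.

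## 1 Introduction

The nonlinear complementarity problem NCP($F$) asks for a point of the set

$$S=\{x\in\mathbb R^n:\ x\ge 0,\ F(x)\ge 0,\ x^TF(x)=0\}.$$

Throughout, as in Wu and Zhao [1], $F:\mathbb R^n\to\mathbb R^n$ is a **continuously differentiable $P_0$ function**. The $P_0$ property means that whenever $x\ne y$, some index $i$ satisfies $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

One-step smoothing Newton methods, which treat the smoothing parameter as an unknown, go back to Qi, Sun and Zhou [2]. Wu and Zhao proposed an inexact version built on a perturbed Fischer–Burmeister function. Their main theorem [1, Theorem 4] says that the residuals tend to zero, and that the iterates are bounded when $S$ is nonempty and bounded. Their proof takes nonsingularity of the Jacobian from a theorem on $P_0$ matrices [3], and coercivity from lemmas of Kanzow [4] and Gowda and Tawhid [5]. The hardest step, boundedness of the iterates as the smoothing parameter vanishes, is quoted from Huang, Han, Xu and Zhang [6]. Sun [7] proved the same kind of boundedness for a regularization Newton method. The proofs of such results known to us rest on the mountain pass theorem, as in Facchinei and Kanzow [8], or on degree theory, as in Ravindran and Gowda [9].

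In this paper we replace these ingredients by two observations. First, the triangle inequality gives a lower bound for differences of the smoothed map (Lemma 1). Injectivity, nonsingularity of the Jacobian and coercivity all follow from this one bound. Second, each iterate is the only stationary point of a certain least-squares function. If $S$ is nonempty and bounded, that function eventually has an interior minimum on a fixed ball, so the iterate lies in the ball (Lemma 3). We obtain Theorems 3, 4 and 5 of [1] in full, as Theorems 1, 2 and 3 below. No result from the literature is needed beyond multivariable calculus.

Several of the devices are old. Lemma 1 is a quantitative relative of the familiar fact that adding a positive multiple of the identity turns a $P_0$ function into a $P$ function. Setting the unbounded coordinates to zero, as in Lemma 2(ii), is a standard step; see [5, 8]. Minimizing a squared residual over a compact neighbourhood comes from the textbook proof of the inverse function theorem [10, Theorem 2-11]. The line search analysis follows the pattern of [1, 2], and the local argument is that of Qi and Sun [11], as adapted in [1, 2]. Our contribution is to derive the global theory from Lemmas 1 and 3. Unlike degree theory, this route needs $F$ to be differentiable, but so does the algorithm.

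All vector norms are Euclidean, and matrices carry the operator norm. We write $z=(\mu,x)$, $D=(0,1)\times\mathbb R^n$ and $e=(1,\dots,1)^T$. For $u\in\mathbb R^n\setminus\{0\}$, put

$$m(u)=\min\{|u_i|:\ u_i\ne0\}>0.$$

## 2 Properties of the smoothing function

The smoothing function of [1] is

$$\phi(\mu,a,b)=a+b-\sqrt{[a-\mu^2(a-b)]^2+[b+\mu^2(a-b)]^2+\mu^2}.$$

We write it as $\phi=a+b-\|g\|$, where

$$g(\mu,a,b)=a\,(1-\mu^2,\ \mu^2,\ 0)^T+b\,(\mu^2,\ 1-\mu^2,\ 0)^T+(0,0,\mu)^T. \tag{1}$$

The vectors multiplying $a$ and $b$ both have length $1-c(\mu)$, where

$$c(\mu)=1-\sqrt{1-2\mu^2(1-\mu^2)}.$$

The function $c$ is continuous and positive on $(0,1)$. Define

$$\Phi_i(z)=\phi(\mu,x_i,F_i(x))\quad(1\le i\le n),\qquad H(z)=\begin{pmatrix}\mu\\ \Phi(z)\end{pmatrix}.$$

The map $H$ is locally Lipschitz on $\mathbb R^{n+1}$. It is continuously differentiable on $D$, because $\|g\|\ge\mu>0$ there. Also, $\phi(0,a,b)=a+b-\sqrt{a^2+b^2}$ vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. Hence $S$ is the zero set of $\Phi(0,\cdot)$.

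**Lemma 1.** *For $0<\mu<1$ and $x\ne y$,*

$$\|\Phi(\mu,x)-\Phi(\mu,y)\|\ \ge\ c(\mu)\,m(x-y). \tag{2}$$

*Proof.* Take an index $i$ given by the $P_0$ property. After exchanging $x$ and $y$ if necessary, $s=x_i-y_i>0$ and $t=F_i(x)-F_i(y)\ge0$. By (1) and the triangle inequality,

$$\Phi_i(\mu,x)-\Phi_i(\mu,y)\ \ge\ s+t-(1-c(\mu))(s+t)\ \ge\ c(\mu)s\ \ge\ c(\mu)\,m(x-y).\qquad ∎$$

**Lemma 2.** (i) *For $0<\mu<1$, the map $\Phi(\mu,\cdot)$ is injective. For $z\in D$, the Jacobians $\Phi_x'(z)$ and $H'(z)$ are nonsingular.*

(ii) *For $0<\underline\mu\le\overline\mu<1$ and $\theta>0$, the set $\{z:\ \underline\mu\le\mu\le\overline\mu,\ \|H(z)\|\le\theta\}$ is compact.*

*Proof.* (i) Injectivity is immediate from (2). Given $u\ne0$, apply (2) to $x+tu$ and $x$, divide by $t$, and let $t\downarrow0$. This gives $\|\Phi'_x(z)u\|\ge c(\mu)m(u)>0$. Finally, $H'(z)$ is block triangular with diagonal blocks $1$ and $\Phi_x'(z)$.

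(ii) The set is closed. If it is unbounded, it contains a sequence $(\mu_k,x^k)$ in which each coordinate $x_i^k$ is either bounded or satisfies $|x^k_i|\to\infty$, and the second case occurs. Obtain $y^k$ from $x^k$ by setting the coordinates of the second kind to zero. Then $\{y^k\}$ is bounded, so $\Phi(\mu_k,x^k)-\Phi(\mu_k,y^k)$ is bounded. But $m(x^k-y^k)\to\infty$, and $c(\mu_k)$ is bounded away from zero. This contradicts (2). ∎

The next lemma takes the place of the topological arguments.

**Lemma 3.** *Suppose that $S$ is nonempty and bounded, and let $B$ be a closed ball containing $S$ in its interior. If $z^k=(\mu_k,x^k)\in D$ and $H(z^k)\to0$, then $x^k\in B$ for all large $k$.*

*Proof.* Put

$$f_k(x)=\|\Phi(\mu_k,x)-\Phi(\mu_k,x^k)\|^2.$$

Since $\mu_k\to0$ and $\Phi(\mu_k,x^k)\to0$, the functions $f_k$ converge uniformly on $B$ to $\|\Phi(0,\cdot)\|^2$. This limit vanishes on $S$ and has a positive minimum on the boundary of $B$. So, for large $k$, the minimum of $f_k$ over $B$ is attained at an interior point $y$, where

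$$0=\nabla f_k(y)=2\,\Phi_x'(\mu_k,y)^T\big[\Phi(\mu_k,y)-\Phi(\mu_k,x^k)\big].$$

By Lemma 2(i), the matrix is nonsingular and $\Phi(\mu_k,\cdot)$ is injective. Hence $x^k=y\in B$. ∎

The last lemma is the usual semismoothness estimate. It is needed only for the rate of convergence.

**Lemma 4.** *As $z\in D$ tends to a point $z^*$,*

$$H(z)-H(z^*)-H'(z)(z-z^*)=o(\|z-z^*\|). \tag{3}$$

*Proof.* The estimate holds for every map that is continuously differentiable near $z^*$. It therefore suffices to prove it for $\|G\|$, where $G(z)=g(\mu,x_i,F_i(x))$ and $G(z^*)=0$. Since $G$ is continuously differentiable, $G(z)-G'(z)(z-z^*)=o(\|z-z^*\|)$. Multiply on the left by the unit vector $G(z)^T/\|G(z)\|$. The result is (3) for $\|G\|$, whose derivative at $z$ is $G(z)^TG'(z)/\|G(z)\|$. ∎

## 3 The algorithm

Given $\gamma,\mu_0\in(0,1)$, the method of [1] uses the functions

$$\rho(z)=\frac{\gamma^2}{2}\|H(z)\|^2\max\{\min\{1,\|H(z)\|\},\mu_0\},\qquad r(z)=\frac{\gamma\mu^2}{2\sqrt n}\,e.$$

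For $z\in D$, set

$$w(z)=\begin{pmatrix}\rho(z)\\ r(z)\end{pmatrix},\qquad d(z)=H'(z)^{-1}\big(w(z)-H(z)\big).$$

By Lemma 2(i), $d$ is defined and continuous on $D$. We have $\rho(z)\le\gamma^2\|H(z)\|^2/2$, $\|r(z)\|=\gamma\mu^2/2$ and $\mu\le\min\{1,\|H(z)\|\}$. Therefore, on $D$,

$$\|w(z)\|\le\gamma\|H(z)\|^2,\qquad\text{and}\qquad \|w(z)\|\le\gamma\|H(z)\|\ \text{ if }\ \gamma\|H(z)\|\le1. \tag{4}$$

**Algorithm 3.1** (Wu and Zhao [1])

**Step 0** Take $\delta,\sigma,\mu_0\in(0,1)$ and any $x^0\in\mathbb R^n$. With $z^0=(\mu_0,x^0)$, take $\gamma\in(0,1)$ satisfying $\gamma\|H(z^0)\|<\mu_0$. Put $k=0$.

**Step 1** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which $z=z^k$ satisfies

$$\|H(z+\alpha d(z))\|\le[1-\sigma(1-\gamma)\alpha]\,\|H(z)\|. \tag{5}$$

**Step 2** Put $z^{k+1}=z^k+\alpha_kd(z^k)$, increase $k$ by one, and go to Step 1.

**Remark.** In [1] the iteration stops once $\|H(z^k)\|\le\varepsilon$. The convergence theorems, there and here, concern the infinite sequence obtained without this test. Theorem 2(i) shows that the test is met after finitely many steps for every $\varepsilon>0$.

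We abbreviate $h_k=\|H(z^k)\|$ and $\rho_k=\rho(z^k)$. A single line search estimate serves both to define the iteration and to prove its convergence.

**Lemma 5.** *Let $K\subset D$ be compact, with $\gamma\|H\|\le1$ on $K$. There is $\bar\alpha\in(0,1]$ such that (5) holds for all $z\in K$ and $0<\alpha\le\bar\alpha$.*

*Proof.* The map $d$ is bounded on $K$, and $H'$ is uniformly continuous on a compact neighbourhood of $K$ in $D$. So, uniformly in $z\in K$ as $\alpha\downarrow0$,

$$H(z+\alpha d(z))=(1-\alpha)H(z)+\alpha w(z)+o(\alpha).$$

By (4), the norm of this vector is at most $[1-(1-\gamma)\alpha]\,\|H(z)\|+o(\alpha)$. Since $\sigma<1$ and $\|H(z)\|\ge\mu$ is bounded away from zero on $K$, (5) follows for all small $\alpha$, uniformly in $z$. ∎

**Theorem 1.** *Let $F$ be a continuously differentiable $P_0$ function. Then Algorithm 3.1 generates an infinite sequence in $D$, both $\{h_k\}$ and $\{\mu_k\}$ decrease, and*

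$$0<\tfrac12\gamma^2\mu_0h_k^2\le\rho_k<\mu_k\le\mu_0\qquad(k\ge0). \tag{6}$$

*Proof.* We show by induction that $\rho_k<\mu_k\le\mu_0$ and $h_k\le h_0$. For $k=0$, we have $\rho_0\le(\gamma h_0)^2/2<\mu_0$.

Assume the claim for $k$. Then $z^k\in D$ and $\gamma h_k<1$. By Lemma 5 with $K=\{z^k\}$, the step $\alpha_k$ exists, and $h_{k+1}<h_k$ by (5). As $\rho$ is a strictly increasing function of $\|H\|$, we get $\rho_{k+1}<\rho_k$. The first coordinate of $d(z^k)$ is $\rho_k-\mu_k$, so

$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\rho_k. \tag{7}$$

Thus $\rho_{k+1}<\rho_k\le\mu_{k+1}<\mu_k$, which completes the induction. The first two inequalities in (6) follow from $h_k\ge\mu_k>0$ and the definition of $\rho$. ∎

## 4 Convergence analysis

We now prove the main theorem of [1], and then the local result.

**Theorem 2.** *Let $F$ be a continuously differentiable $P_0$ function, and let $\{z^k\}$ be generated by Algorithm 3.1.*

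(i) *We have $\mu_k\to0$ and $\|H(z^k)\|\to0$.*

(ii) *If $S$ is nonempty and bounded, then $\{z^k\}$ is bounded. It therefore has accumulation points, and each of them is a zero $(0,x^*)$ of $H$ with $x^*\in S$.*

*Proof.* (i) Suppose that $\mu_k$ decreases to a limit $\mu_*>0$. Then all iterates lie in

$$K=\{z:\ \mu_*\le\mu\le\mu_0,\ \|H(z)\|\le h_0\},$$

which is compact by Lemma 2(ii). Lemma 5 gives $\alpha_k\ge\delta\bar\alpha$ for all $k$, so $h_k\to0$ by (5). This contradicts $h_k\ge\mu_k\ge\mu_*$. Hence $\mu_k\to0$, and (6) gives $h_k\to0$.

(ii) By (i) and Lemma 3, the sequence is bounded. By (i) and continuity, $H$ vanishes at every accumulation point. ∎

Recall that the generalized Jacobian $\partial H(z^*)$ is the convex hull of the limits of $H'(z)$ as $z\to z^*$ through points where $H$ is differentiable. The corresponding local theorem in [1] also assumes that $S$ is nonempty and bounded. We do not need that assumption here.

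**Theorem 3.** *Let $F$ be a continuously differentiable $P_0$ function, and let $z^*$ be an accumulation point of the sequence generated by Algorithm 3.1. If every $V\in\partial H(z^*)$ is nonsingular, then*

(i) *$\alpha_k=1$ whenever $z^k$ is close enough to $z^*$;*

(ii) *$z^k\to z^*$;*

(iii) *$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$ and $\mu_{k+1}=o(\mu_k)$.*

*Proof.* By Theorem 2(i), $H(z^*)=0$. Let $z\to z^*$ in $D$, and write $\eta=\|z-z^*\|$. As $H$ is locally Lipschitz, $H(z)=O(\eta)$ and $H'(z)$ stays bounded. Every limit point of $H'(z)$ lies in $\partial H(z^*)$ and so is nonsingular. Hence $H'(z)^{-1}$ stays bounded too.

Now (3) gives $z-z^*=H'(z)^{-1}H(z)+o(\eta)$, and (4) gives $w(z)=O(\eta^2)$. It follows that

$$\eta=O(\|H(z)\|),\qquad z+d(z)-z^*=o(\eta). \tag{8}$$

Using the Lipschitz property once more,

$$\|H(z+d(z))\|=o(\eta)=o(\|H(z)\|). \tag{9}$$

So there is an open ball $U$ centred at $z^*$ such that, for $z\in U\cap D$, the step $\alpha=1$ satisfies (5) and $\|z+d(z)-z^*\|\le\eta/2$. This proves (i). Some iterate lies in $U$, hence all later ones do, and (ii) follows.

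The first claim in (iii) is now (8). For large $k$, (7) gives $\mu_{k+1}=\rho_k$. Since $h_k\le h_{k-1}$, the definition of $\rho$ and (9) yield

$$\frac{\mu_{k+1}}{\mu_k}=\frac{\rho_k}{\rho_{k-1}}\le\frac{h_k^2}{h_{k-1}^2}\longrightarrow0.\qquad ∎$$
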